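# Conditioning the complexity of marginal minima on their accessibility in spherical spin glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The marginal complexity counts marginal minima whether or not any dynamics can find them. We study instead the *accessible complexity*: the largest entropy of approximate marginal minima that a stable (Lipschitz) algorithm can produce at a given energy. We treat mixed spherical spin glasses with polynomial covariance $f$ and no external field. When $(f'')^{-1/2}$ is strictly convex, as in the 3+4 model, we compute the accessible complexity at every energy between the threshold and the algorithmic limit. For every $f$, its value at the algorithmic limit is the threshold complexity of the pure model of lowest degree in the mixture. For every mixed $f$, it is strictly smaller than the annealed marginal complexity wherever the latter is positive, except possibly at the threshold energy. In the convex case the two agree there.

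## I. Introduction

In the pure spherical spin glasses all marginal minima have the same energy, the threshold $E_{\rm th}$, and low-temperature dynamics converges to it [1, 2]. In mixed models marginal minima occupy a range of energies, and different protocols are observed to stop at different places in this range [3, 4]. Kent-Dobias developed a general method for counting marginal minima [5] and proposed that their complexity bounds the performance of generic algorithms [6]. Both papers end on the same open problem: to tell the marginal minima that can attract some dynamics from those that cannot attract any.

Two constraints are known rigorously. Stable algorithms, a class that includes gradient descent, Langevin dynamics and message passing run for bounded times, can reach an explicit energy $E_{\rm alg}$ and no lower [7, 8]. Langevin dynamics does not find stiff minima in bounded time [9]. Neither result says how many of the marginal minima at a reachable energy can be found.

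Here we count them. We find that the marginal complexity overcounts by an exponential factor at every energy where it is positive, except possibly at $E_{\rm th}$. Under a convexity condition it is exact at $E_{\rm th}$, and we give the correct count from there down to $E_{\rm alg}$. For these models the threshold thus has an algorithmic meaning: among energies of positive marginal complexity, it is the only one at which an algorithm can realize all of it.

Three heuristic results anticipate parts of this picture. A two-point complexity calculation indicates that typical marginal minima have arbitrarily close marginal neighbors only at the threshold [10]; Section V builds on this idea. The iso-complexity principle holds that slow changes of parameters conserve the complexity of the occupied states [11], and our formula has this form. Finally, the energies in our formula have the form of those of certain aging solutions, with one discrete and one continuous sector [12]. Earlier techniques are credited where we use them.

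Section II defines the accessible complexity and states the results. Section III collects general features of the landscape. Section IV computes the accessible complexity from a free energy, and Section V compares it with the marginal complexity by counting pairs. Section VI discusses what remains open. Two longer proofs are in the appendices.

## II. Conditioning on accessibility

### A. The general definition

For $x,x'\in\mathbb R^N$ write $\langle x,x'\rangle=x\cdot x'/N$ and $\|x\|^2=\langle x,x\rangle$. The unnormalized Euclidean norm is $|x|$. Let

$$H(x)=\sum_{p=p_0}^{P}\gamma_pN^{-(p-1)/2}\sum_{i_1,\dots,i_p}J_{i_1\cdots i_p}x_{i_1}\cdots x_{i_p},\qquad f(q)=\sum_{p=p_0}^P\gamma_p^2q^p,$$

with independent standard Gaussian couplings $J$, with $p_0\ge2$, and with $\gamma_{p_0},\gamma_P\neq0$. The model is *mixed* if $P>p_0$. We take the energy to be $-H$. Define

$$\kappa(q)=f''(q)^{-1/2},\qquad r(q)=\frac{qf''(q)}{f'(q)},\qquad y(q)=\frac{(r(q)-1)\,\kappa(q)}q .$$

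A stationary point on the sphere $\|x\|=1$ solves $\nabla H(x)=\mu x$. The bulk of its Hessian spectrum has its lower edge at zero when $\mu=\mu_{\rm m}=2/\kappa(1)$. For mixed $f$, the annealed complexity of these marginal points is [3, 5, 13]

$$\Sigma_{\rm m}(E)=1+\tfrac12\log r(1)-\tfrac12v^TM^{-1}v,\quad v=\begin{pmatrix}-E\\ \mu_{\rm m}\end{pmatrix},\quad M=\begin{pmatrix}f(1)&f'(1)\\ f'(1)&f'(1)+f''(1)\end{pmatrix}.\tag{1}$$

A *stable algorithm* is a sequence of maps $x=\mathcal A_N(J,\omega)\in\mathbb R^N$. The seed $\omega$ is a finite or countable family of further independent standard Gaussians. We require, for some $L$ independent of $N$, that $\mathbb E\|x\|^2\le L^2$ and that $|\mathcal A_N(Z+h)-\mathcal A_N(Z)|\le L|h|$ for all square-summable shifts $h$ of $Z=(J,\omega)$. This is the Lipschitz class of [8], with Lipschitz dependence on the seed as well.

To avoid subsequences, $\lim_N$ denotes the limit along a fixed free ultrafilter. The results hold for every choice of it.

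Set $e(x)=\lim_N\mathbb EH(x)/N$. A stable algorithm $m$ is *$\epsilon$-marginal* if

$$\big|\lim_N\mathbb E\|m\|^2-1\big|\le\epsilon,\qquad\lim_N\mathbb E\|\nabla H(m)-\mu_{\rm m}m\|\le\epsilon .$$

We measure how many places it can end up, in a given sample and at resolution $\delta$, by the rate–distortion function

$$S_\delta(m)=\lim_N\frac1N\inf\big\{I(m;\hat m\mid J):\ \mathbb E\|m-\hat m\|^2\le\delta^2\big\},$$

where $I$ is mutual information. This is a logarithmic count in the following sense. Suppose a list of at most $n$ points is determined by $J$ and a random variable $Y$, and that with probability tending to one $m$ is within $\delta/2$ of the list. Adding the origin to the list and taking $\hat m$ to be the nearest point gives

$$S_\delta(m)\le\lim_N\tfrac1N\big[I(m;Y\mid J)+\log (n+1)\big].\tag{2}$$

The *accessible complexity* is

$$\Sigma_{\rm a}(E)=\lim_{\eta\downarrow0}\lim_{\delta\downarrow0}\lim_{\epsilon\downarrow0}\ \sup\big\{S_\delta(m):\ m\text{ is }\epsilon\text{-marginal},\ |e(m)+E|\le\eta\big\},$$

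with $\sup\emptyset=-\infty$. All three limits are monotone, and the last makes $\Sigma_{\rm a}$ upper semicontinuous.

### B. Results

Define the curve

$$E(q)=-y(q)f(q)-\kappa(q)f'(q)-\int_q^1\sqrt{f''(s)}\,ds,$$

$$\Sigma(q)=\tfrac12\Big[\log r(q)-y(q)\kappa(q)f'(q)-y(q)^2f(q)\Big].\tag{3}$$

The energy $E(1)$ is the usual threshold $E_{\rm th}$. For mixed $f$ one has $M^{-1}v=(y(1),\kappa(1))^T$ at this energy, so $\Sigma(1)=\Sigma_{\rm m}(E_{\rm th})$. As $q\to0$, $E(q)$ tends to $E_{\rm alg}=-\int_0^1\sqrt{f''}$.

**Theorem 1.** *Suppose $\bar q\in(0,1]$ is such that $\kappa$ is strictly convex on $(0,\bar q]$ and $\kappa'(s)\ge\kappa'(\bar q)$ for all $s\ge\bar q$. Then*

$$\Sigma_{\rm a}(E(q))=\Sigma(q)\qquad\text{for }0<q\le\bar q .$$

*In particular, if $\kappa$ is strictly convex on $(0,\infty)$, this determines $\Sigma_{\rm a}$ between $E_{\rm alg}$ and $E_{\rm th}$.*

The hypothesis holds with some small $\bar q$ whenever $p_0\ge3$. Indeed, $\kappa$ is then strictly convex near zero, $\kappa'(0^+)=-\infty$, and $\kappa'$ is bounded outside any neighborhood of zero. The endpoint of the curve needs no hypothesis.

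**Theorem 2.** *For every $f$,*

$$\Sigma_{\rm a}(E_{\rm alg})=\tfrac12\log(p_0-1)-\frac{p_0-2}{p_0}.$$

This is the threshold complexity of the pure $p_0$-spin model, however small $\gamma_{p_0}$ is. It vanishes whenever there is a two-spin term.

**Theorem 3.** *For every mixed $f$ and every $E\ne E_{\rm th}$ with $\Sigma_{\rm m}(E)>0$, we have $\Sigma_{\rm a}(E)<\Sigma_{\rm m}(E)$.*

Formula (3) has a simple reading. The quantity $\Sigma(q)$ is the threshold complexity on the inner sphere $\|x\|^2=q$. The energy $E(q)$ is the threshold energy of that sphere, lowered by what Subag's Hessian descent [7] gains in going from there to the unit sphere.

### C. Simple example: the 3+4 model

For $f(q)=\frac12(q^3+q^4)$ the function $f''$ is strictly log-concave, so $\kappa$ is strictly convex. The same holds for any mixture of two consecutive degrees. The two ends of the curve are as follows.

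| Energy | $\Sigma_{\rm m}$ | $\Sigma_{\rm a}$ |
|---|---|---|
| $E_{\rm th}=-71/42\approx-1.6905$ | $0.0295$ | $0.0295$ |
| $E_{\rm alg}\approx-1.6995$ | $0.0227$ | $\frac12\log2-\frac13\approx0.0132$ |

## III. General features of the landscape

Write $W(x)=\nabla^2H(x)$, write $W'(x)[v]$ for its derivative in the direction $v$, and let $\tau=\operatorname{Tr}/N$.

With probability $1-e^{-cN}$, the couplings lie in a convex set on which each tensor has injective norm $O(\sqrt N)$ [8]. On that set $H/N$ and all its derivatives are bounded with respect to $\|\cdot\|$ on any fixed ball. When building algorithms we first project $J$ onto this set, and cut off the arguments of $H$ outside a large ball. Then $\nabla H(x)$ is Lipschitz in $(J,x)$, and $W(x)$ is $O(N^{-1/2})$-Lipschitz in operator norm. These modifications act only on exponentially unlikely events, and we make them without further comment.

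We use two standard Gaussian facts. Overlaps and energies of stable algorithms concentrate about their means. By the Poincaré inequality, the covariance matrix of an output is at most $L^2I$, also conditionally on part of its input.

The first lemma extends the uniform semicircle law of [7] to several points.

**Lemma 4.** *Fix $k$ and a ball. Uniformly over $x_1,\dots,x_k$ in the ball, in probability,*

$$\tau\big(W(x_1)\cdots W(x_k)\big)-\sum_\pi\prod_{\{i,j\}\in\pi}f''(\langle x_i,x_j\rangle)\to0,$$

*where the sum is over noncrossing pairings of $\{1,\dots,k\}$.*

*Proof.* Fix the points. Compressed to the orthogonal complement of their span, the Hessians are jointly Gaussian GOE matrices with off-diagonal covariances $f''(\langle x_i,x_j\rangle)/N$. The expected trace therefore converges as stated, uniformly in the points [14].

As a function of $J$, each $W(x_i)$ is $O(N^{-1/2})$-Lipschitz in Frobenius norm, so the normalized trace is $O(1/N)$-Lipschitz. A fixed deviation thus has probability $e^{-cN^2}$. A union bound over a net of $e^{O(N)}$ tuples finishes the proof. ∎

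In particular, the spectrum of $W(x)$ is uniformly close to the semicircle law of variance $f''(\|x\|^2)$. Since second derivatives in each $x_i$ are uniformly bounded, the lemma may be differentiated once in $x_i$. By polynomial approximation, for continuous $u$ and $\|x\|^2=q>0$, this gives

$$\tau\big(W'(x)[v]\,u(W(x))\big)=\langle v,x\rangle\frac{f'''(q)}{f''(q)}\,\tau\big(W(x)u(W(x))\big)+o(1),\tag{4}$$

uniformly over bounded $v$. We also recall that the Stieltjes transform $G$ of the semicircle law of variance $\sigma^2$, at $\lambda>2\sigma$, is the solution of $\lambda=1/G+\sigma^2G$ with $\sigma G<1$.

**Lemma 5.** *Fix a ball. There is a constant $C_0$ such that the following holds for every $c$ in the ball, $\lambda\in\mathbb R$, $Y\in\mathbb R^N$ and $0<t\le1$. Let $D$ be the number of eigenvalues of $W(c)$ within $C_0t$ of $\lambda$. Then any subset of*

$$\{x:\ \|x-c\|\le t,\ \|\nabla H(x)-\lambda x-Y\|\le t^2\}$$

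*is covered by $9^D$ balls of radius $t/2$ centered in that subset.*

*Proof.* For two points of the set, Taylor expansion gives $\|(W(c)-\lambda)(x-x')\|\le Ct^2$. With $C_0=4C$, the part of $x-x'$ outside the span of the $D$ eigenvectors has norm at most $t/4$. A maximal $t/2$-separated subset therefore projects to a $t/4$-separated subset of a $D$-dimensional ball of radius $t$. It has at most $9^D$ points. ∎

The last lemma excludes stiff points. For Langevin dynamics this is a theorem of Huang and Sellke [9]. We need it for all stable algorithms, and prove it in Appendix A.

**Lemma 6.** *Let $q>0$ and $\lambda>2/\kappa(q)$. For small enough $\epsilon$, no stable algorithm $m$ satisfies both $|\lim_N\mathbb E\|m\|^2-q|\le\epsilon$ and $\lim_N\mathbb E\|\nabla H(m)-\lambda m\|\le\epsilon$.*

## IV. Accessible complexity from a free energy

As in Monasson's method [15], we obtain the complexity through its Legendre transform. We regard a marginal minimum on the unit sphere as the center of a thermal state on a larger sphere. Section IV A computes the best free energy that a stable algorithm can attain on the larger sphere. Sections IV B and IV C pass from minima to thermal states and back without losing entropy. Section IV D inverts the transform.

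### A. The free energy of stable algorithms

Fix $\beta>0$ and let $h$ denote differential entropy. Define

$$\mathcal F(x)=\lim_N\tfrac1Nh(x\mid J)+\beta e(x),\qquad\varphi(Q)=\sup\big\{\mathcal F(x):\ x\text{ stable},\ \lim_N\mathbb E\|x\|^2=Q\big\}.$$

For $0\le q<Q$ and $\chi=Q-q$, put

$$\Theta(q,Q)=\tfrac12\log(2\pi e\chi)+\tfrac12\beta^2\big[f(Q)-f(q)-\chi f'(q)\big],$$

$$w_Q(q)=\frac1\chi-\beta^2f'(q),\qquad z_Q(q)=\frac1\chi+\beta^2\chi f''(q),\qquad g(q)=q+\frac{\kappa(q)}\beta .$$

Note that $w_Q'(q)$ has the sign of $g(q)-Q$.

We first have the bounds

$$\tfrac12\log(2\pi eQ)\le\varphi(Q)\le\Theta(0,Q).\tag{5}$$

The lower bound comes from a Gaussian vector independent of $J$. For the upper bound, use the Gibbs and Jensen inequalities,

$$h(x\mid J)+\mathbb E\,\mathcal U(x)\le\log\mathbb E\int e^{\mathcal U(x')}dx'.\tag{6}$$

Take $\mathcal U=\beta H$ on a thin shell around $\|x\|^2=Q$, and $\mathcal U=-|x|^2/2-CN$ off the shell, with $C$ large.

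Rescaling an algorithm gives, for $\lambda$ near one,

$$\mathcal F(\lambda x)\ge\mathcal F(x)+(\lambda-1)\big(1+\beta\lim_N\mathbb E\langle x,\nabla H(x)\rangle\big)-C(\lambda-1)^2,$$

with $C$ locally uniform in $Q$. Hence $\varphi$ is locally semiconvex. It is therefore locally Lipschitz, and at almost every $Q$ it is touched locally from above by a parabola. Call such $Q$ *regular*.

**Proposition 7.** *If $Q$ is regular, there is $q\in[0,Q)$ with the following properties.*

*(a) $2\varphi'(Q)=\beta^2f'(Q)+w_Q(q)$, and $w_Q\ge w_Q(q)$ on $[q,Q)$.*

*(b) Either $q=0$ or $g(q)=Q$.*

*(c) There is a sequence of pairs of stable algorithms $(x,m)$ along which, after $N\to\infty$,*

$$\mathcal F(x)\to\varphi(Q),\quad\|m\|^2\to q,\quad\|x-m\|^2\to Q-q,\quad\|\beta\nabla H(m)-z_Q(q)m\|\to0 .$$

*In each pair, $m$ is the conditional expectation of $x$ given $J$ and part of the seed.*

The proof is in Appendix B. We apply the proposition in two cases:

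- (i) The hypothesis of Theorem 1 holds, and $\beta=y(q_*)$ for some $q_*\in(0,\bar q)$.
- (ii) $p_0=2$ and $\beta>\sup|\kappa'|$. Here we set $q_*=0$.

In case (i), let $\ell(s)=\kappa(q)+y(q)(q-s)$ for $q\le\bar q$. The definition of $y$ is equivalent to

$$\int_0^q\big(\kappa^{-2}-\ell^{-2}\big)\,ds=0.\tag{7}$$

If $y(q)\le-\kappa'(q)$, strict convexity would give $\ell<\kappa$ on $(0,q)$, contradicting (7). Thus $y(q)>-\kappa'(q)\geq0$. Differentiating (7) gives

$$\int_0^q\ell^{-3}\big[\kappa'(q)+y(q)+y'(q)(q-s)\big]ds=0,$$

so $y'(q)<0$. In both cases, therefore, $\beta$ ranges over an open interval. In both cases there is $s_0\le q_*$ such that $g$ strictly decreases before $s_0$ and strictly increases after it, and $g'>0$ beyond $q_*$.

For $Q>g(s_0)$, let $q_+(Q)>s_0$ solve $g(q_+)=Q$. A solution below $s_0$ would violate (a), since $w_Q$ decreases just to its right. Hence for regular $Q\ne g(s_0)$, the $q$ of Proposition 7 is either $0$ or $q_+$.

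The difference $w_Q(q_+)-w_Q(0)$ has $Q$-derivative $Q^{-2}-(Q-q_+)^{-2}<0$. It vanishes at $Q_*=g(q_*)$, by (7) in case (i) and trivially in case (ii). This leaves two regimes.

For $Q<Q_*$, either choice of $q$ gives $2\varphi'(Q)\ge\beta^2f'(Q)+1/Q$. Thus $\varphi-\Theta(0,\cdot)$ is nondecreasing. By (5) it is nonpositive and tends to zero as $Q\to0$. So $\varphi=\Theta(0,\cdot)$ up to $Q_*$.

For $Q>Q_*$, the choice $q=0$ violates (a). Then $\varphi'(Q)=\partial_Q\Theta(q_+,Q)$ almost everywhere. It follows that $\varphi$ is smooth there, so every $Q>Q_*$ is regular, with $q=q_+$. Moreover, for $q>q_*$,

$$\frac d{dq}\big[\varphi(g(q))-\Theta(q,g(q))\big]=-\partial_q\Theta=\beta\sqrt{f''(q)} .$$

For the rest of this section fix $Q=g(1)$, and drop the subscripts on $w$ and $z$. Integrating from $q_*$ to $1$,

$$\Psi(\beta):=\varphi(Q)-\Theta(1,Q)=\frac\beta2\int_0^{q_*}\Big(f''\ell+\frac1\ell\Big)ds+\beta\int_{q_*}^1\sqrt{f''}\,ds,\tag{8}$$

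where $\ell(s)=\kappa(q_*)+\beta(q_*-s)$. We will use that $z(1)=\beta\mu_{\rm m}$ and that $w'>0$ on $(1,Q)$.

### B. From minima to thermal states

**Proposition 8.** *In cases (i) and (ii), for every $\delta>0$,*

$$\lim_{\epsilon\downarrow0}\sup\big\{S_\delta(m)+\beta e(m):\ m\text{ is }\epsilon\text{-marginal}\big\}\le\Psi(\beta).$$

We surround $m$ by a thermal cloud, using a stochastic localization process [16] whose steps are shaped by a resolvent of the Hessian, as in [17]. The main point is that $m$ can be recovered from the process. Its entropy then adds to that of the cloud.

*Proof.* Parameters are chosen in this order: $\eta$ small compared with $\delta$; then $q^\dagger<Q$ close to $Q$; then $\theta$ and $\epsilon$ small; and finally a small step $a$.

*The process.* Put $q_0=1+\theta$, $T=w(q^\dagger)-w(q_0)$, and $K=T/a\in\mathbb N$. Let $q_{j+1}=q_j+a/w'(q_j)$. This is an Euler scheme, and $q_K\to q^\dagger$ as $a\to0$. Write $\chi_j=Q-q_j$ and $z_j=z(q_j)$.

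Let $m_0$ be $m$ rescaled to limiting squared norm $q_0$, and let $Y_0=0$. With fresh standard Gaussian vectors $b_j$, define

$$m_{j+1}=m_j+\sqrt a\,G_jb_j,\qquad Y_{j+1}=Y_j+a\,m_j+\sqrt a\,b_j .$$

Here $G_j=u_j(W(m_j))$, where $u_j$ is smooth, compactly supported, and equal to $(z_j-\beta\lambda)^{-1}$ near the support of the semicircle law of variance $f''(q_j)$. Such a function exists because

$$\frac{z(q)}\beta-\frac2{\kappa(q)}=\frac{(1-\beta\chi/\kappa(q))^2}{\beta\chi}>0\qquad(1<q<Q).\tag{9}$$

We choose the $u_j$ with bounds independent of $a$. In the update of $m_j$ only, we project $b_j$ onto $\|b\|\le2$. Smooth compactly supported functions are Lipschitz in operator norm, so all $m_j$ and $Y_j$ are stable algorithms.

By Lemma 4 and induction, as $N\to\infty$ we have $\|m_j\|^2\to q_j$ and

$$\tau(G_j)\to\chi_j,\qquad\tau(G_j^2)\to\frac1{w'(q_j)},\qquad\tau\big(W(m_j)G_j^2\big)\to\frac{2\beta\chi_jf''(q_j)}{w'(q_j)} .\tag{10}$$

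It follows that $\langle Y_j,m_j\rangle\to jaQ$ and $\|Y_K\|^2\to T^2Q+T+O(a)$. The output $x=Y_K/T$ therefore satisfies

$$\|x\|^2\to Q+1/T+O(a),\qquad\|x-m_K\|^2\to1/T-\chi_K+O(a).$$

As $q^\dagger\uparrow Q$, we have $T\to\infty$ and $T(Q-q^\dagger)\to1$. Below, $o(1)$ denotes an error that vanishes under the stated order of parameters.

*Energy.* Put $X=\int_1^Q(Q-s)f''(s)\,ds=f(Q)-f(1)-(Q-1)f'(1)$. By Taylor expansion and (10), step $j$ raises $e$ by $\beta\chi_jf''(q_j)(q_{j+1}-q_j)+O(a^{3/2})$. Hence

$$e(x)=e(m)+\beta X+o(1).\tag{11}$$

*Entropy.* Let $Y=(Y_1,\dots,Y_K)$. The vector $m_j$ is a function of $J$, $m$ and $Y_1,\dots,Y_j$. So the mean relative entropy of the law of $Y$ given $(J,m)$, with respect to a Gaussian walk without drift, is $\frac N2\sum_ja\,\mathbb E\|m_j\|^2$. By the chain rule and data processing, this is at least

$$I(m;Y\mid J)-h(Y_K\mid J)+\frac N2\Big[\log(2\pi T)+\frac{\mathbb E\|Y_K\|^2}T\Big].$$

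Write $\iota=\lim_NI(m;Y\mid J)/N$. Rearranging gives

$$\lim_N\tfrac1Nh(x\mid J)\ge\iota+\tfrac12\log\frac{2\pi e}T+\tfrac12\int_{q_0}^{q^\dagger}(Q-s)w'(s)\,ds+O(a).$$

The right side equals $\iota+\frac12\log(2\pi e(Q-1))-\frac12\beta^2X+o(1)$. With (11) and the continuity of $\varphi$, we obtain

$$\iota+\beta e(m)+\Theta(1,Q)\le\varphi(Q)+o(1).$$

It remains to show that $S_\delta(m)\le\iota$.

*A conserved quantity.* Let $\rho_j=z_jm_j-\beta\nabla H(m_j)-Y_j$. Since $z(1)=\beta\mu_{\rm m}$, marginality gives $\|\rho_0\|=O(\theta+\epsilon)$. With $\Delta=m_{j+1}-m_j$,

$$\rho_{j+1}-\rho_j=\big[(z_j-\beta W(m_j))\Delta-\sqrt a\,b_j\big]+\big[(z_{j+1}-z_j-a)m_j-\tfrac\beta2W'(m_j)[\Delta]\Delta\big]+O(a^{3/2}).$$

The first bracket vanishes as $N\to\infty$ by the choice of $G_j$. The second has norm $O(a)$. Since $z'=w'+\beta^2\chi f'''$, its first term is

$$a\,\frac{\beta^2\chi_jf'''(q_j)}{w'(q_j)}\,m_j+O(a^2).$$

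By (4) and (10), the conditional mean of $\frac\beta2W'(m_j)[\Delta]\Delta$ given the past has the same leading term. Up to a total error $O(\sqrt a)$, then, $\rho_j-\rho_0$ is a martingale with increments of norm $O(a)$. With probability tending to one, all $\|\rho_j\|$ are therefore at most $O(\theta+\epsilon)+O(\sqrt a)$, which we make smaller than $4\beta\eta^2$.

*Recovering $m$.* Let $j_0$ be the first index with $q_{j_0}\ge1+\delta^2/16$. On $[1+\delta^2/16,Q)$ the gap (9) has a positive lower bound that does not depend on $\eta$ or the later parameters.

Working backward from $j=K$ to $j_0$, we build lists, determined by $(J,Y)$, that contain a point within $\eta$ of $m_j$. At $j=K$ take the list $\{x\}$. Suppose $c$ is within $\eta$ of $m_{j+1}$. Then $m_j$ belongs to

$$\big\{m':\ \|m'-c\|\le2\eta,\ \|z_jm'-\beta\nabla H(m')-Y_j\|\le4\beta\eta^2\big\}.$$

Only centers with $\big|\|c\|-\sqrt{q_j}\big|\le3\eta$ need be kept. For these, and for small $\eta$, Lemma 4 and the gap show that Lemma 5 applies with $t=2\eta$ and $D=o(N)$. Each step thus multiplies the size of the list by $e^{o(N)}$. The number of steps does not depend on $N$, so the final list has $e^{o(N)}$ points.

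Finally, $\|m_{j_0}-m_0\|^2\to q_{j_0}-q_0$, so $m$ is within $\delta/2$ of the final list. Then (2) gives $S_\delta(m)\le\iota$. ∎

### C. From thermal states to minima

**Proposition 9.** *In cases (i) and (ii), there is a sequence of $\epsilon$-marginal algorithms, with $\epsilon\to0$, along which*

$$\liminf\big[S_\delta(m)+\beta e(m)\big]\ge\Psi(\beta)-o_\delta(1),$$

*where $o_\delta(1)\to0$ as $\delta\to0$.*

The proof uses Subag's device of many orthogonal replicas in a band [18].

*Proof.* Take the pairs $(x,m)$ of Proposition 7(c). Here $q=1$, so $m$ is $\epsilon$-marginal with $\epsilon\to0$. Write $\chi=Q-1$.

Let $\hat m$ be nearly optimal in the definition of $S_\delta(m)$, generated from $(m,J)$ with independent randomness. Round it to the nearest point $c$ of a fixed $\delta$-net of the unit sphere, of size at most $(3/\delta)^N$. Far along the sequence, $\mathbb E\|m-c\|^2=O(\delta^2)$. By data processing,

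$$h(x\mid J)\le I(m;\hat m\mid J)+h(x\mid c,J).\tag{12}$$

Take $k=\lceil\delta^{-1/4}\rceil$ copies $(x^i,m^i)$ that are conditionally independent given $(c,J)$, and put $v^i=x^i-c$. Condition also on the parts of the seeds that determine the $m^i$. The vectors $x^i-m^i$ are then independent and centered, with bounded covariance. They are thus asymptotically orthogonal to each other and to $c$.

By Markov's inequality, outside an event of probability $O(k\delta)$ all $\|m^i-c\|\le\sqrt\delta$. On the remaining event, up to vanishing probability, the Gram matrix of $(c,v^1,\dots,v^k)$ is entrywise within $O(\sqrt\delta)$ of $\operatorname{diag}(1,\chi,\dots,\chi)$. Call such tuples good.

Let $H^c(v)=H(c+v)-H(c)-\nabla H(c)\cdot v$. Set $\mathcal U_c=\beta\sum_iH^c(v^i)$ on good tuples, and $\mathcal U_c=-\frac12\sum_i|v^i|^2-CkN$ elsewhere. For fixed $c$ and $v,v'\perp c$, the covariance of $H^c(v)$ and $H^c(v')$ is $N[f(1+s)-f(1)-sf'(1)]$, where $s=\langle v,v'\rangle$. The covariance is smooth in the overlaps, so

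$$\mathbb E\int e^{\mathcal U_c}\,dv^1\cdots dv^k\le\exp\Big(kN\big[\Theta(1,Q)+O(k\sqrt\delta)\big]\Big).$$

Apply the Gibbs inequality to the tuple, conditionally on $(c,J)$. Bound the integral at the random $c$ by the sum over the net, and then use Jensen's inequality as in (6). This gives

$$\tfrac1Nh(x\mid c,J)+\tfrac\beta N\mathbb EH^c(x-c)\le\Theta(1,Q)+O\Big(k\sqrt\delta+\frac{\log(3/\delta)}k+\sqrt{k\delta}\Big).$$

The last error term accounts for tuples that are not good, and the total error is $o_\delta(1)$.

Replacing $c$ by $m$ in $\mathbb EH^c(x-c)/N$ costs $O(\delta)$. Since $m$ is a conditional expectation of $x$, we have $\mathbb EH^m(x-m)=\mathbb EH(x)-\mathbb EH(m)$. With (12),

$$\mathcal F(x)\le S_\delta(m)+\beta e(m)+\Theta(1,Q)+o_\delta(1).$$

The claim follows from $\mathcal F(x)\to\varphi(Q)$. ∎

### D. Inverting the Legendre transform

Proposition 8 gives, for all $E$,

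$$\Sigma_{\rm a}(E)\le\Psi(\beta)+\beta E.\tag{13}$$

Let $(S,e)$ be a limit point of $(S_\delta(m),e(m))$ along the sequence of Proposition 9. Then $S+\beta e\ge\Psi(\beta)-o_\delta(1)$. By Proposition 8, also $S+\beta'e\le\Psi(\beta')$ for all $\beta'$ near $\beta$. Since $\Psi$ is differentiable, $e\to\Psi'(\beta)$ as $\delta\to0$. Thus

$$\Sigma_{\rm a}(-\Psi'(\beta))=\Psi(\beta)-\beta\Psi'(\beta).\tag{14}$$

*Proof of Theorem 1.* In case (i), the right side of (8) is stationary in $q_*$ at fixed $\beta$, by (7). Differentiating in $\beta$ then gives $\Psi'(\beta)=-E(q_*)$ and $\Psi-\beta\Psi'=\Sigma(q_*)$. So (14) proves the theorem for $q<\bar q$. At $q=\bar q$, let $q_*\uparrow\bar q$. The upper bound follows from (13) and the lower bound from upper semicontinuity. ∎

*Proof of Theorem 2.* If $p_0=2$, case (ii) gives $\Psi(\beta)=-\beta E_{\rm alg}$, and (14) gives $\Sigma_{\rm a}(E_{\rm alg})=0$.

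If $p_0\ge3$, case (i) applies for small $q_*=q$. As $q\to0$ we have $r\to p_0-1$ and $f/(q^2f'')\to1/(p_0(p_0-1))$, so $\Sigma(q)$ tends to the claimed value. Upper semicontinuity gives the lower bound. By (13),

$$\Sigma_{\rm a}(E_{\rm alg})\le\Sigma(q)+y(q)\Big[y(q)f(q)+\kappa(q)f'(q)-\int_0^q\sqrt{f''}\,\Big].$$

The bracket vanishes identically for a pure model, so here it is $o(q^{p_0/2})$. Since $y(q)=O(q^{-p_0/2})$, the upper bound follows. ∎

## V. Pairs of marginal minima

A stable algorithm with positive entropy produces pairs of nearby outputs when its seed is perturbed. To prove Theorem 3 we show that, away from the threshold, too few marginal minima belong to such pairs. In this section functions written without an argument are evaluated at $1$.

### A. Counting pairs

Call $x$ *admissible* if $\big|\|x\|^2-1\big|\le2\epsilon$, $\|\nabla H(x)-\mu_{\rm m}x\|\le2\epsilon$ and $|H(x)/N+E|\le2\eta$. Fix a small $d>0$ and let $c=1-2d$. Among admissible pairs with overlap within $\epsilon$ of $c$, take a maximal $\delta/2$-separated family, and let $n$ be its size. Here $o(1)$ vanishes as $N\to\infty$, then $\epsilon\to0$, then $\eta\to0$.

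Set $s=\epsilon^{1/4}$. Around each member $x$ of a pair, place the ellipsoid of points $x+v$ with

$$\big\langle v,\big((\mu_{\rm m}-W(x))^2+s^2\big)v\big\rangle\le s^6 .$$

On it $\|v\|\le s^2$, and $\|\nabla H(x+v)-\mu_{\rm m}(x+v)\|\le s^3(1+O(s))$. By Lemma 4, its volume is at least $(2\pi es^6)^{N/2}e^{-N(\Lambda+o(1))}$. Here $\Lambda=\frac12\log f''+\frac12$ is the logarithmic potential of the semicircle law at its edge. For small $s$, the $n$ products of ellipsoids are disjoint.

We bound the expected volume of all pairs satisfying these relaxed conditions. The overlap constraints have volume $(2\pi e)^N(1-c^2)^{N/2}e^{No(1)}$.

For a fixed pair, the components of the two gradients normal to its plane form $N-2$ independent Gaussian pairs. Their covariance has determinant $f'(1)^2-f'(c)^2+o(1)$. Both normal gradients are small enough with probability at most

$$(es^6)^N\big(f'(1)^2-f'(c)^2\big)^{-N/2}e^{No(1)}.$$

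They are independent of the restriction of $H$ to the plane. Suppose the conditions within the plane have probability at most $e^{-N(\mathcal K-o(1))}$. Markov's inequality then gives $n\le e^{N(\Sigma_2+o(1))}$ with high probability, where

$$\Sigma_2=\tfrac12\log\frac{1-c^2}{f'(1)^2-f'(c)^2}+1+2\Lambda-\mathcal K=2+\tfrac12\log r+\frac d2\big(\kappa^2f'''-1+r\big)-\mathcal K+O(d^2).\tag{15}$$

To find $\mathcal K$, use orthonormal coordinates $(u,t)$ in the plane. Up to $o(1)$, the pair sits at $(u_0,\pm\sqrt d)$ with $u_0^2=1-d$. The part of $H/N$ that is even in $t$ is

$$\phi(u,t)=\sum_{k\text{ even}}\phi_k(u)t^k,$$

where the $\phi_k$ are independent with covariances $f^{(k)}(uu')/(k!\,N)$. At $(u_0,\sqrt d)$, the conditions force $\phi$, $\partial_u\phi/u_0$ and $\partial_t\phi/\sqrt d$ to equal $-E$, $\mu_{\rm m}$ and $\mu_{\rm m}$, up to $o(1)$.

Let $(A,B)^T=M^{-1}v$, with $M$ and $v$ as in (1). Consider the Gaussian variable

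$$\mathcal Z=A\phi+B\,\frac{\partial_u\phi}{u_0}+\Big(\kappa-\frac{Ad}2\Big)\frac{\partial_t\phi}{\sqrt d}.$$

Its required value is $-AE+B\mu_{\rm m}+2-Ad/\kappa$. Put

$$\mathcal V(q)=A^2f(q)+2ABf'(q)+B^2\big(f'(q)/q+f''(q)\big).$$

The terms $k=0$ and $k=2$ give

$$N\operatorname{Var}\mathcal Z=\mathcal V(1-d)+2-2d\kappa(\kappa-B)f'''+O(d^2),$$

and the terms $k\ge4$ contribute only $O(d^2)$. By the Chernoff bound, we may take $\mathcal K$ to be the required value minus $\frac N2\operatorname{Var}\mathcal Z$. Then (15) becomes $\Sigma_2=\Sigma_{\rm m}(E)-\Gamma d+O(d^2)$, with

$$\Gamma=\tfrac12(1+\kappa^2f'''-r)-\frac A\kappa-\kappa Bf'''+\tfrac12\mathcal V'(1).$$

Eliminating $A$ by means of $Af'+B(f'+f'')=2/\kappa$ gives

$$\Gamma=\tfrac12\Big(1-\frac B\kappa\Big)^2(1+\kappa^2f'''-r).$$

The last factor is $r'(1)/r(1)$. It is positive for mixed $f$, because $r'(1)$ is the variance of $p$ under weights proportional to $p\gamma_p^2$. Also, $B=\kappa$ holds exactly when $E=E_{\rm th}$. So $\Gamma>0$ at every other energy.

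### B. Proof of Theorem 3

Let $m$ be $\epsilon$-marginal with $|e(m)+E|\le\eta$. Its output is admissible with high probability. Run it twice with the same $J$ and with correlated seeds. The mean overlap of the two outputs is continuous in the correlation, and exceeds $1-2d$ for identical seeds when $\epsilon$ is small.

Suppose some correlation gives mean overlap $1-2d$. By concentration, the two outputs form a pair of the kind just counted. Then (2) gives $S_\delta(m)\le\Sigma_2+o(1)$.

Otherwise, $m$ lies with high probability within $3\sqrt d$ of an output $m'$ obtained from an independent seed. Apply Lemma 5 repeatedly to the admissible points of this ball, halving the radius $t$ until it is below $\delta/2$. For $\epsilon\ll\delta^2$, Lemma 4 gives $D\le N(Ct^{3/2}+o(1))$ at each stage. The final list has at most $e^{N(Cd^{3/4}+o(1))}$ points. Since $I(m;m'\mid J)=0$, (2) gives $S_\delta(m)\le Cd^{3/4}$.

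Combining the two cases,

$$\Sigma_{\rm a}(E)\le\max\big\{\Sigma_{\rm m}(E)-\Gamma d+O(d^2),\ Cd^{3/4}\big\}.$$

For small $d$ this is less than $\Sigma_{\rm m}(E)$. ∎

## VI. Conclusions

We have conditioned the marginal complexity on accessibility by stable algorithms, and computed the result from the threshold to the algorithmic limit in spherical models with strictly convex $\kappa$. The answer is a tradeoff between the depth of the minima an algorithm finds and their number. In every mixture, a stable dynamics whose marginal attractors have more entropy than the threshold states of the pure $p_0$-spin model must stop short of $E_{\rm alg}$.

There are several limitations. We count approximate stationary points, which are what dynamics finds in bounded time, and marginality refers to the bulk of the spectrum. Theorem 3 compares with the annealed complexity, so it shows that accessible minima are an exponentially small fraction only where the annealed count is typical. Above the threshold we have a strict inequality but no formula. For nonconvex $\kappa$ we have the formula only on the range allowed by Theorem 1. Finally, the theorems optimize over algorithms, and do not say where gradient descent lies relative to the curve (3).

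The multispherical and sum-of-squares models of [5] are natural next cases. Their Hessians change shape from one marginal minimum to another, so Lemma 4 would need a replacement.

## Appendix A: Stable algorithms do not find stiff points

We prove Lemma 6. Suppose such an algorithm exists for arbitrarily small $\epsilon$. Estimates below hold after $N\to\infty$, with constants independent of the Lipschitz constant $L$.

Let $\tilde Z$ be an independent copy of $Z=(J,\omega)$, and put $Z'=\rho Z+s\tilde Z$ with $\rho^2+s^2=1$. The corresponding Hamiltonians satisfy $H'=\rho H+s\tilde H$. Let $m'$ be the output on $Z'$, and set $\Delta=m'-m$, $d=\mathbb E\|\Delta\|^2$ and $\Delta^\circ=\Delta-\mathbb E[\Delta\mid Z]$.

The Hermite expansion of $m$ gives coefficients $a_k\ge0$ with $\sum ka_k\le L^2$ such that

$$d=2\sum_ka_k(1-\rho^k),\qquad\mathbb E\|\Delta^\circ\|^2=\sum_ka_k(1-\rho^{2k})\ge d/2 .$$

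In particular $d$ is continuous in $s$, uniformly in $N$, and vanishes at $s=0$.

Subtracting the stationarity equations of $m$ and $m'$ gives, in $L^2$,

$$(\lambda-W(m))\Delta=s\nabla\tilde H(m)+O(\epsilon+s^2+d).$$

Centering conditionally on $Z$, the same equation holds for $\Delta^\circ$.

Let $\Pi$ project onto the eigenvectors of $W(m)$ with eigenvalue above the midpoint of $2/\kappa(q)$ and $\lambda$. It depends only on $Z$, and has rank $o(N)$ by Lemma 4. The Poincaré inequality then gives $\mathbb E\|\Pi\Delta^\circ\|^2\to0$. With the bounded matrix $G=(\lambda-W(m))^{-1}(1-\Pi)$, we get

$$\Delta^\circ=sG\nabla\tilde H(m)+O(\epsilon+s^2+d).\tag{A1}$$

Thus $\sqrt d\le C(s+\epsilon+d)$. By continuity from $s=0$, we conclude that $\sqrt d\le2C(s+\epsilon)$ for small $s$ and $\epsilon$.

Now let $\psi(x)=\langle x,\nabla\tilde H(x)\rangle$. Independence gives $\mathbb E\psi(m)=0$. Since $\mathbb E[\tilde Z\mid Z']=sZ'$, we have $\mathbb E\psi(m')=s\lambda q+O(\epsilon)$. On the other hand,

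$$\mathbb E[\psi(m')-\psi(m)]=\mathbb E\big\langle\nabla\tilde H(m)+\nabla^2\tilde H(m)m,\ \Delta\big\rangle+O(d).$$

The first vector on the right is centered given $Z$, so $\Delta$ may be replaced by $\Delta^\circ$. Its conditional covariance with $\nabla\tilde H(m)$ is $(f'+\|m\|^2f'')I$ plus a matrix of rank one, with $f'$ and $f''$ evaluated at $\|m\|^2$.

Insert (A1), let $\epsilon\to0$, divide by $s$, and let $s\to0$. The result is

$$\lambda q=\big(f'(q)+qf''(q)\big)G_0,$$

where $G_0$ is the Stieltjes transform at $\lambda$. Since $\lambda=1/G_0+f''(q)G_0$, this says $q=f'(q)G_0^2$. But $f'(q)\le qf''(q)$ and $f''(q)G_0^2<1$, a contradiction. ∎

## Appendix B: Relaxing a nearly optimal algorithm

We prove Proposition 7. Langevin dynamics cannot improve a nearly optimal algorithm, so it produces almost no entropy when started from one. That small entropy production forces equilibrium relations goes back to [19]; see also the locally stationary distributions of [20]. The equation we reach is that of [21], derived here from Lemma 4 so that it applies to an initial condition correlated with $J$.

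### 1. Local stationarity

Let $\mu=2\varphi'(Q)$ and define

$$V(x)=NU(\|x\|^2)-\beta\,\zeta(\|x\|^2)H(x),\qquad U(s)=\tfrac\mu2s+K\Big(\sqrt{1+(s-Q)^2}-1\Big).$$

Here $\zeta$ is a smooth cutoff, equal to one on $[0,2Q]$ and zero beyond $3Q$. The Hessian of $V$ is bounded uniformly in $N$.

For large $K$, every stable algorithm satisfies

$$\lim_N\tfrac1N\big[h(x\mid J)-\mathbb EV(x)\big]\le\varphi(Q)-U(Q),\tag{B1}$$

and near equality forces its limiting squared norm $Q'$ to be near $Q$. For $Q'$ close to $Q$ this follows from regularity. Elsewhere it follows from the bound $\frac12\log(2\pi eQ')+C-U(Q')$ on the left side.

Take a sequence of algorithms $x_0$ that approaches equality in (B1). We write $\approx$ for equality after the limit in $N$, followed by an ultralimit along this sequence. Run

$$dx_t=-\nabla V(x_t)\,dt+\sqrt2\,dB_t .$$

By Grönwall's inequality each $x_t$ is a stable algorithm, with $B$ included in the seed.

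Let $\varrho_t$ be the density of $x_t$ given $J$, and put $\sigma_t=\nabla\log\varrho_t+\nabla V$. The entropy dissipation identity [22] states that $h(x_t\mid J)-\mathbb EV(x_t)$ grows at the rate $\mathbb E|\sigma_t(x_t)|^2$. By (B1), therefore,

$$\int_0^T\mathbb E\|\sigma_t(x_t)\|^2dt\approx0\qquad\text{for every }T.$$

Also $\|x_t\|^2\approx Q$ and $\mathcal F(x_t)\approx\varphi(Q)$ for each $t$. Restarting from a suitable time in $[0,1]$, we may assume $\mathbb E\|\sigma_0(x_0)\|^2\approx0$.

Let $u_t(x)=\mathbb E[x_t\mid x_0=x,J]$ and $M_t=\partial x_t/\partial x_0$. Then $Du_t$ is the conditional mean of $M_t$, both have operator norm at most $e^{Ct}$, and $\partial_tu_t=(\Delta-\nabla V\cdot\nabla)u_t$.

Let $\Phi$ be a smooth Lipschitz vector field, possibly depending on $J$, with $\mathbb E\|\Phi(x_0)\|^2$ bounded. Integrating by parts against $\varrho_0$ gives

$$\mathbb E\langle\Phi,\nabla V\rangle\approx\mathbb E\,\tau(D\Phi),\tag{B2}$$

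$$\mathbb E\langle\Phi,x_0-u_T\rangle\approx\int_0^T\mathbb E\,\tau(D\Phi^TDu_t)\,dt,\tag{B3}$$

with all functions evaluated at $x_0$. The neglected terms are $\mathbb E\langle\Phi,\sigma_0\rangle$ and $\int_0^T\mathbb E\langle Du_t^T\Phi,\sigma_0\rangle dt$.

### 2. Correlation and response

Define $C(t)\approx\mathbb E\langle x_0,x_t\rangle$ and $R(t)\approx\mathbb E\,\tau(M_t)$. The functions of time below are equicontinuous on bounded intervals, so limits commute with time integrals.

We have

$$\frac d{ds}\mathbb E\langle x_s,u_t(x_s)\rangle=-\mathbb E\big\langle u_t(x_s)+Du_t(x_s)^Tx_s,\ \sigma_s(x_s)\big\rangle,$$

whose integral over a bounded interval is negligible. By concentration, $\langle x_s,x_{s+t}\rangle\approx C(t)$ in probability.

Apply (B3) with $\Phi=u_s$. It shows that the limit of $\mathbb E\langle u_s,u_t\rangle$ has $t$-derivative equal to the limit of $-\mathbb E\,\tau(Du_s^TDu_t)$. Both expressions are symmetric in $s$ and $t$, so the first depends only on $s+t$. Hence

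$$\mathbb E\langle u_s,u_t\rangle\approx C(s+t),\qquad\mathbb E\,\tau(Du_s^TDu_t)\approx R(s+t),\qquad C'=-R.\tag{B4}$$

Taking $s=t$ shows that $C$ and $R$ are nonnegative. So $C$ decreases from $Q$ to a limit $q\ge0$. Since $R(0)=1$, we have $\chi=Q-q=\int_0^\infty R>0$.

Up to terms that do not affect normalized traces, $\dot M_t=(\beta W(x_t)-\mu)M_t$. Expand $M_t$ in its time-ordered series and apply Lemma 4 to each term of $\tau(W(x')M_t)$. A noncrossing pairing joins $W(x')$ to some $W(x_s)$, and splits into separate pairings of the times in $(s,t)$ and in $(0,s)$. Overlaps depend only on time differences, so these pairings sum to $R(t-s)$ and $R(s)$. Uniformly for $x'$ in a ball, therefore,

$$\tau(W(x')M_t)\approx\beta\int_0^tf''(\langle x',x_s\rangle)R(t-s)R(s)\,ds.\tag{B5}$$

Taking $x'=x_t$ and integrating over time gives

$$R(t)-1=-\mu\,(Q-C(t))+\beta^2\iint_{s,s'\ge0,\ s+s'\le t}f''(C(s))R(s)R(s')\,ds\,ds' .$$

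The right side converges as $t\to\infty$, and $R$ is integrable, so $R(t)\to0$. In the limit we get $\mu=\beta^2f'(Q)+w_Q(q)$.

At finite $t$, use $R(t)\ge0$ and enlarge the triangle of integration to the square $[0,t]^2$. This gives $\mu\le\beta^2f'(Q)+w_Q(C(t))$. Since $C(t)$ takes every value in $(q,Q)$, part (a) follows.

### 3. The center of the state

Put $x=x_S$ and $m=u_S(x_0)$, and let $S\to\infty$ after the previous limits. Both are stable algorithms. By (B4), $\|m\|^2\to q$, $\|x-m\|^2\to\chi$, and $\mathbb E\,\tau(Du_S^TDu_S)\to0$. To finish (c), we must show that $v=\beta\nabla H(m)-z_Q(q)m$ tends to zero.

Regard $v$ as a function of $x_0$. Its derivative is a bounded matrix times $Du_S$, so it is negligible in (B2) and (B3). Pass to a subsequence on which $\mathbb E\langle v,x_0\rangle\to\alpha$. Then

$$\mathbb E\langle v,\beta\nabla H(x_0)\rangle\to\mu\alpha,\qquad\mathbb E\langle v,x_s\rangle=\mathbb E\langle v,u_s\rangle\to\alpha\quad\text{for each fixed }s .$$

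By (B4), $\mathbb E\|u_T-m\|^2\to C(2T)-q$, which is small for large $T$. Hence $\mathbb E\langle v,m\rangle\to\alpha$ as well.

For $\theta\in[0,1]$, let $x^\theta=m+\theta(x_0-m)$ and $\Phi_\theta=W(x^\theta)v$. Then

$$\langle v,\nabla H(x_0)-\nabla H(m)\rangle=\int_0^1\langle\Phi_\theta,x_0-m\rangle\,d\theta.\tag{B6}$$

Up to a bounded matrix times $Du_S$, we have $D\Phi_\theta=\theta W'(x^\theta)[v]$. Also $\langle x^\theta,x_s\rangle\to q+\theta(C(s)-q)$.

Apply (B3) to $\Phi_\theta$, and evaluate the trace by differentiating (B5) in $x'$. Letting $S\to\infty$ and then $T\to\infty$ gives

$$\mathbb E\langle\Phi_\theta,x_0-m\rangle\to\alpha\beta\chi\,\theta\int_0^\infty f'''\big(q+\theta(C(s)-q)\big)R(s)\,ds=\alpha\beta\chi\big[f''(q+\theta\chi)-f''(q)\big].$$

Inserting this in (B6) and using (a),

$$\mathbb E\langle v,\beta\nabla H(m)\rangle\to\alpha\Big(\mu-\beta^2\big[f'(Q)-f'(q)-\chi f''(q)\big]\Big)=\alpha\,z_Q(q).$$

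Subtracting $z_Q(q)\,\mathbb E\langle v,m\rangle$ gives $\mathbb E\|v\|^2\to0$. A diagonal sequence then proves (c).

Finally, suppose $q>0$. Lemma 6 applied to $m$ forces $z_Q(q)/\beta\le2/\kappa(q)$. The inequality of arithmetic and geometric means gives the reverse inequality, with equality only if $\beta\chi=\kappa(q)$. Thus $g(q)=Q$, which is (b). ∎
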